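# Unknown censoring halves the resolution of hazard rate estimation under Gaussian or Cauchy measurement error and finite follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lifetimes that are right censored and then observed with an additive error of known Gaussian or Cauchy law. Follow-up ends at a fixed time, at which a fixed fraction of the population is still at risk. The regression contrast of Comte, Mabon and Samson for the hazard rate has to deconvolve the square of each candidate function. We prove that no estimator avoids the cost of this square: a polynomial hazard of degree $m$ under unknown censoring is about as hard to estimate as one of degree $2m$ under known censoring. We give upper and lower bounds for all classes defined by polynomial approximation. For Cauchy errors, polynomials are taken after a conformal change of time. For Gaussian errors and hazards that are analytic and bounded on a Bernstein ellipse, the minimax risk is the power $1/2+o(1)$ of the risk under known censoring. For Cauchy errors and hazards that are analytic and bounded on a level domain of the conformal map, the exact orders are $n^{-\theta/2}/\log n$ and $n^{-\theta/(1+\theta)}$, where $\theta\in(0,1)$ measures the size of the domain.

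**Keywords.** Censored data; Measurement error; Hazard rate; Minimax lower bound; Supersmooth deconvolution.

**AMS Subject Classification:** Primary 62G05; secondary 62N01, 62C20.

## 1. Introduction

Suppose that we observe $n$ independent copies $(Y_j,\delta_j)$ of

$$Y=(X\wedge C)+\varepsilon,\qquad \delta=\mathbb 1_{X\le C}.\tag{1}$$

The lifetime $X$, the censoring time $C$ and the error $\varepsilon$ are independent, and the density $f_\varepsilon$ is known. The target is the hazard rate $h$ of $X$ on $[0,1]$.

Comte, Mabon and Samson (2016) estimate $h$ by minimizing a least squares contrast over a spline space. For ordinary smooth errors, their Proposition 3.1 bounds the risk by the squared bias of $h$ plus a term of the order of the variance of density deconvolution in the same space. Neither term involves the smoothness of the censoring law. They exclude Gaussian and Cauchy errors, because their contrast needs compactly supported functions $t$ such that both $t$ and $t^2$ can be deconvolved.

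This paper determines how far their result extends to these two errors when follow-up ends at time 1. A version of the contrast can be defined, and it is essentially optimal. The risk bound, however, fails for every estimator, and the square is the reason.

Let $V_m/n$ be the variance of deconvolution for polynomials of degree $m$, and let $r_k$ bound the error of approximating $h$ by polynomials of degree less than $k$. With known censoring, the variance term is essentially $V_m/n$. With unknown censoring it becomes

$$\max_{k\le m}\ r_k^2\,V_{m+k}/n .$$

The resulting minimax risks for the integrated squared loss are as follows, with $d_n=\log n/\log\log n$. The classes are defined in Sections 2 and 4.

| Error | Hazard class | Censoring law known | Censoring law unknown |
|---|---|---|---|
| Gaussian | analytic on the ellipse $E_\rho$ | $\rho^{-(2+o(1))d_n}$ | $\rho^{-(1+o(1))d_n}$ |
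| Gaussian | entire, $r_k\asymp(k!)^{-a}$ | $n^{-\frac{2a}{2a+1}+o(1)}$ | $n^{-\min(a,\frac{2a}{2a+1})+o(1)}$ |
| Cauchy | analytic on a level domain, $0<\theta<1$ | $\asymp n^{-\theta/(1+\theta)}$ | $\asymp n^{-\theta/2}/\log n$ |

Each source of error has its own literature. Without measurement error, the likelihood factorizes and the censoring law can be ignored. For that case see Huber and MacGibbon (2004) for lower bounds, and Comte et al. (2011) and Plancade (2011) for the regression contrast. Robins and Ritov (1997) showed that knowing an ignorable mechanism can matter in the presence of high-dimensional covariates, but model (1) has no covariate. Without censoring, minimax rates for supersmooth errors are due to Fan (1991), and to Butucea and Tsybakov (2008) for supersmooth targets. The effective dimension $d_n$ for compactly supported targets appears in Meister (2007).

For model (1), Comte, Samson and Stirnemann (2018) bound the risk of a quotient estimator, whose bias depends on the smoothness of the censoring law. Comte and Taupin (2007) study a similar quotient in errors-in-variables regression. In the parametric version of that problem, the square of the regression function enters the upper bounds of Taupin (2001) and Butucea and Taupin (2008). We know of no earlier lower bound showing that such a square limits the nonparametric rate.

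Several of our tools are borrowed. Moment matching and the projection of estimated moments follow Cai and Low (2011) and Wu and Yang (2020). Division of Cauchy transforms is a standard device of Padé approximation (Nikishin and Sorokin, 1991). We use the Borsuk–Ulam theorem as DeVore et al. (1989) do, and the conformal map is that of Hale and Trefethen (2008).

Section 2 gives the assumptions and the estimator. Section 3 contains the general upper and lower bounds. Section 4 applies them to Gaussian and Cauchy errors. All proofs are in Section 5.

## 2. Estimation procedure

### 2.1. Notation and assumptions

Put $U=X\wedge C$ and $S_U(x)=\mathbb P(U\ge x)$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\infty$ refer to $[0,1]$ with Lebesgue measure.

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$, and let $\Pi_k$ be the orthogonal projection onto it. For a signed measure $\nu$ on $[0,1]$, $|\nu|$ is its total variation, and $\nu\perp\mathcal P_k$ means that $\int p\,d\nu=0$ for all $p\in\mathcal P_k$. Functions are identified with the measures of which they are densities. The letters $c$ and $\mathfrak C$ denote positive constants that may change from line to line. They never depend on $n$ or on a degree.

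**Assumption (A1).** $X\ge0$ has a continuous hazard rate $h$ on $[0,1]$, and $0\le C\le1$.

**Assumption (A2).** $S_U(1)\ge S_0$, for a fixed $S_0\in(0,1)$.

Under (A1), the law of $U$ on the event $\{\delta=1\}$ has density $hS_U$.

To treat both errors together, we suppose that, given $(U,\delta)$, the variable $Y$ has a known density $Q(U,\cdot)$. In model (1), $Q(x,y)=f_\varepsilon(y-x)$. We write $Q\nu(y)=\int Q(x,y)\,d\nu(x)$.

**Assumption (B).** There are positive sequences $(V_k)$, $(W_k)$ and constants $\zeta>1$, $K$ such that $\zeta\le V_{k+1}/V_k\le K(k+1)$, $\inf_k\zeta^{-k}W_k>0$, and the following hold for every $k\ge0$.

**(B1)** For each $p\in\mathcal P_k$ there is a function $Dp$ such that, for all $x\in[0,1]$,
$$\mathbb E[Dp(Y)\mid U=x]=p(x),\qquad \mathbb E[Dp(Y)^2\mid U=x]\le V_k\|p\|^2 .$$

**(B2)** For each finite positive measure $\mu\neq0$ and each $\nu\perp\mathcal P_{k-1}$ on $[0,1]$,
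$$\int\frac{(Q\nu)^2}{Q\mu}\,dy\le\frac{|\nu|^2}{|\mu|\,W_k}.$$

Thus $V_k$ and $W_k$ bound the cost of deconvolving degree $k$ from above and from below. We verify (B) for both errors in Section 4.

### 2.2. Hazard classes and minimax risks

Let $r=(r_k)_{k\ge0}$ be a nonincreasing sequence with $r_0>0$ and limit 0. Define

$$\mathcal H(r)=\Big\{h\ge0:\ \inf_{p\in\mathcal P_{k-1}}\|h-p\|_\infty\le r_k\ \text{ for all }k\ge0\Big\}.$$

For $z\in\mathbb C\setminus[0,1]$, let $w=w(z)$ solve $2z-1=(w+w^{-1})/2$ with $|w|>1$. The Bernstein ellipse is $E_\rho=[0,1]\cup\{|w|<\rho\}$. We denote by $\mathcal A(\rho,L)$ the set of hazards that extend analytically to $E_\rho$ with modulus at most $L$.

For a class $\mathcal H$ of hazards and a class $\mathcal G$ of censoring laws on $[0,1]$, put

$$\mathcal R_n(\mathcal H,\mathcal G)=\inf_{\hat h}\ \sup_{(h,G)}\ \mathbb E\|\hat h-h\|^2,$$

where the supremum is over the pairs in $\mathcal H\times\mathcal G$ that satisfy (A2). We write $\mathcal R_n(\mathcal H)$ when $\mathcal G$ contains all laws on $[0,1]$. The risk under known censoring is

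$$\mathcal R_n^0(\mathcal H)=\sup_G\mathcal R_n(\mathcal H,\{G\}).$$

### 2.3. Definition of the contrast

Let $(\varphi_k)$ be the orthonormal Legendre basis on $[0,1]$, and let $\Phi_k(x)=\int_0^x\varphi_k$. We have $\langle S_U,\varphi_k\rangle=\mathbb E\Phi_k(U)$ and $\langle hS_U,\varphi_k\rangle=\mathbb E[\delta\varphi_k(U)]$. By (B1), these two coefficients are estimated without bias by

$$\hat s_k=\frac1n\sum_{j=1}^nD\Phi_k(Y_j),\qquad \hat g_k=\frac1n\sum_{j=1}^n\delta_j\,D\varphi_k(Y_j).$$

Let $\Sigma_0$ be the set of nonincreasing functions from $[0,1]$ to $[S_0,1]$. It is compact in $\mathbb L^2$. Take a closed set $\Sigma\subset\Sigma_0$ containing $S_U$, and an integer $N$. With $v_k=V_{k+1}/(k+1)^2$, choose measurably

$$\tilde S\in\arg\min_{S\in\Sigma}\ \sum_{k=0}^N\frac{(\langle S,\varphi_k\rangle-\hat s_k)^2}{(N-k+1)^2\,v_k}.\tag{2}$$

The estimator is

$$\hat h_m=\arg\min_{t\in\mathcal P_m}\gamma_n(t),\qquad \gamma_n(t)=\int_0^1t^2\tilde S-2\sum_{k=0}^m\hat g_k\langle t,\varphi_k\rangle .\tag{3}$$

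This is the contrast of Comte, Mabon and Samson, with polynomials in place of splines and with the additional step (2). Since $\tilde S\ge S_0$, the minimizer always exists and is unique.

## 3. Risk bound and minimax lower bound

In this section, constants depend only on $S_0$, $r_0$ and the quantities in (B).

### 3.1. Risk bound

**Proposition 3.1.** *Assume (A1), (A2), (B) and $h\in\mathcal H(r)$. Let $m\ge0$.*

*(a) With $\Sigma=\Sigma_0$ and $N=2m$,*
$$\mathbb E\|\hat h_m-h\|^2\le\mathfrak C\Big(r_{m+1}^2+(m+1)^4\max_{k\le m}\frac{r_k^2V_{m+k}}n\Big).$$

*(b) If the law of $C$ is known, let $\Sigma$ be the set of functions $S_U$ that it generates with hazards in $\mathcal H(r)$, subject to (A2). With $N=m+1$,*
$$\mathbb E\|\hat h_m-h\|^2\le\mathfrak C\Big(r_{m+1}^2+\frac{V_{m+1}}n\Big).$$

### 3.2. Lower bound and discussion about the rate

For a positive sequence $Z$, put

$$\Lambda_n^0(Z)=\sup_{m\ge0}\min\Big\{r_m^2,\frac{Z_m}n\Big\},\qquad \Lambda_n(Z)=\sup_{0\le k\le m}\min\Big\{r_m^2,\frac{r_k^2Z_{m+k}}n\Big\}.$$

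**Theorem 3.2.** *Assume (A1), (A2) and (B). For every sequence $r$ as in Section 2.2 and every $n\ge3$,*

$$c\,(\log n)^{-28}\,\Lambda_n(W)\le\mathcal R_n(\mathcal H(r))\le\mathfrak C\,(\log n)^4\,\Lambda_n(V),\tag{4}$$

$$c\,(\log n)^{-2}\,\Lambda^0_n(W)\le\mathcal R^0_n(\mathcal H(r))\le\mathfrak C\,(\log n)\,\Lambda^0_n(V).\tag{5}$$

*The lower bound in (5) already holds for $C\equiv1$.*

We have not optimized the logarithmic factors. They are negligible in Corollary 4.2, and Theorem 4.4 gives exact orders.

**Comment on the doubling of the degree.** Take $r_k=1$ for $k\le m$ and $r_k=0$ for $k>m$. Then $\mathcal H(r)$ consists of the polynomial hazards of degree at most $m$ that are bounded by 1, and

$$\Lambda_n^0(V)=1\wedge\frac{V_m}n,\qquad \Lambda_n(V)=1\wedge\frac{V_{2m}}n .$$

Here $m$ may depend on $n$. The index $2m$ is the degree of $t^2$ in (3).

**Comment on the mechanism.** The uncensored observations carry information on the product $hS_U$. An unknown censoring law can put into $S_U$ an oscillation of degree $m+k$ that the error hides. Its product with a component of $h$ of degree $k$ has a component of degree $m$. This component is visible, but it can be mistaken for a change in $h$. The censoring laws used in the proof are not degenerate: their hazards on $[0,1)$ lie between two positive constants.

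## 4. Illustrations

Assumptions (A1) and (A2) are in force throughout this section.

### 4.1. Gaussian errors

**Lemma 4.1.** *If $\varepsilon\sim\mathcal N(0,\sigma^2)$, then (B) holds with $V_k=K^{k+1}k!$ and $W_k=K^{-k-1}k!$, for some $K=K(\sigma)$.*

**Corollary 4.2.** *Let $\varepsilon\sim\mathcal N(0,\sigma^2)$, and fix $a,L>0$.*

*(a) If $r_k=L\exp(-ak^s)$ with $0<s\le1$, then*
$$\log\mathcal R_n^0(\mathcal H(r))\sim-2a\,d_n^s,\qquad \log\mathcal R_n(\mathcal H(r))\sim-2a\,(d_n/2)^s .$$

*(b) For every $\rho>1$,*
$$\mathcal R_n^0(\mathcal A(\rho,L))=\rho^{-(2+o(1))d_n},\qquad \mathcal R_n(\mathcal A(\rho,L))=\rho^{-(1+o(1))d_n}.$$

*(c) If $r_k=L(k!)^{-a}$, then*
$$\mathcal R_n^0(\mathcal H(r))=n^{-\frac{2a}{2a+1}+o(1)},\qquad \mathcal R_n(\mathcal H(r))=\begin{cases}n^{-a+o(1)},&a\le1/2,\\ n^{-\frac{2a}{2a+1}+o(1)},&a\ge1/2.\end{cases}$$

The hazards in (c) are entire functions of order at most $1/a$. Unknown censoring therefore changes the exponent exactly when this order exceeds 2.

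### 4.2. Cauchy errors

Let $f_\varepsilon(y)=b/\{\pi(y^2+b^2)\}$. There is a number $R=R(b)>1$ and a conformal map $\Gamma$ from the strip $\{|\operatorname{Im}z|<b\}$ onto $E_R$ that is real and increasing on $\mathbb R$ and fixes 0 and 1 (Hale and Trefethen, 2008). Replacing $X$ and $C$ by $\Gamma(X)$ and $\Gamma(C)$ leaves $\delta$, (A1) and (A2) unchanged. On this new time scale, the kernel is $Q(x,y)=f_\varepsilon(y-\Gamma^{-1}(x))$.

**Lemma 4.3.** *This kernel satisfies (B) with $V_k=KR^{2k}$ and $W_k=K^{-1}R^{2k}$, for some $K=K(b)$.*

We state the result on the original time scale. For $1<\rho<R$, let $\mathcal A_\Gamma(\rho,L)$ be the set of hazards that extend analytically to the level domain $\Gamma^{-1}(E_\rho)$ with modulus at most $L$. Every hazard that is analytic on $[0,1]$ belongs to such a class.

For $1<\tau<R$, let $\mathcal G_\tau$ be the set of censoring laws such that $\mathbb P(C\ge x)=\exp(-\int_0^xh_C)$ on $[0,1]$, with $h_C\in\mathcal A_\Gamma(\tau,L)$. Let $\mathcal G_1$ be the set of all laws on $[0,1]$.

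**Theorem 4.4.** *Let $\varepsilon$ be Cauchy. Fix $L>0$, $1<\rho<R$ and $1\le\tau<R$, and put $\theta=\log\rho/\log R$ and $\vartheta=\log\tau/\log R$. As $n\to\infty$,*

$$\mathcal R_n^0(\mathcal A_\Gamma(\rho,L))\asymp n^{-\frac{\theta}{1+\theta}},\qquad 
\mathcal R_n(\mathcal A_\Gamma(\rho,L),\mathcal G_\tau)\asymp\begin{cases}\dfrac{1}{\log n}\,n^{-\frac{\theta+\vartheta}{2(1+\vartheta)}},&\tau<\rho,\\[2mm] n^{-\frac{\theta}{1+\theta}},&\tau\ge\rho.\end{cases}$$

*In particular, under arbitrary unknown censoring the minimax risk is of order $n^{-\theta/2}/\log n$.*

### 4.3. Discussion

A bound of the form $\mathfrak C(r_{m+1}^2+V_m/n)$ for all $m$ with $V_m\le n$ would be the analogue of Proposition 3.1 of Comte, Mabon and Samson. It would give the first rate in Theorem 4.4. No family of estimators can therefore satisfy it uniformly over the censoring law. This remains true for analytic censoring hazards whenever $\tau<\rho$. For ordinary smooth errors the variance grows polynomially with the dimension, which explains why doubling the dimension leaves no trace in their rate.

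For Cauchy errors, the choice $\Sigma=\Sigma_0$, $N=\lceil\log n/(2\log R)\rceil$ and $m=\lfloor N/2\rfloor$ uses neither $\rho$ nor $L$. By (18) below, its risk is $O(n^{-\theta/2})$, which is within a factor $\log n$ of the minimax risk.

The upper bounds use the restriction $C\le1$, and we do not determine the rates for unbounded follow-up. The lower bounds remain valid in any larger model.

## 5. Proofs

### 5.1. About the polynomial bases

We use three classical inequalities (DeVore and Lorentz, 1993). For $p\in\mathcal P_k$,

$$|p(z)|\le|w(z)|^k\|p\|_\infty,\qquad \|p\|_\infty\le(k+1)\|p\|.\tag{6}$$

If $f$ is analytic and bounded by $L$ on $E_\kappa$, then

$$\inf_{p\in\mathcal P_{k-1}}\|f-p\|_\infty\le\frac{2L}{\kappa-1}\,\kappa^{1-k}.\tag{7}$$

Let $T_j=(w^j+w^{-j})/2$ be the Chebyshev polynomials of $[0,1]$. Put $\omega(x)=x(1-x)$, and let $p_k^{(\ell)}$ be the orthonormal polynomials for the weight $\omega^\ell$, with positive leading coefficients. Thus $p_k^{(0)}=\varphi_k$. For $\ell=0,1,2$, the first relation below is Theorem 1 of Nevai et al. (1994). For $\ell=1,2$, the second follows from Rodrigues' formula:

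$$\omega^{\ell/2+1/4}\,|p_k^{(\ell)}|\le\mathfrak C\ \text{ on }[0,1],\qquad (\omega^\ell p_k^{(\ell)})'=-\sqrt{(k+1)(k+2\ell)}\ \omega^{\ell-1}p_{k+1}^{(\ell-1)}.\tag{8}$$

Define $\psi_M=\omega^2p_M^{(2)}\in\mathcal P_{M+4}$, and write $\mathcal C_\nu(z)=\int(z-x)^{-1}d\nu(x)$ for the Cauchy transform. Expanding at infinity shows that $\nu\perp\mathcal P_{m-1}$ if and only if $\mathcal C_\nu(z)=O(z^{-m-1})$.

**Lemma 5.1.**

1) $\|\Phi_k\|_\infty\le\mathfrak C/(k+1)$. For $k\ge1$, $\Phi_k$ vanishes at 0 and 1, and $\Phi_k\perp\mathcal P_{k-2}$.

2) $\psi_M$ vanishes at 0 and 1, $\psi_M\perp\mathcal P_{M-1}$ and $\psi_M'\perp\mathcal P_M$. Moreover $\|\psi_M\|_\infty\le\mathfrak C$ and $\|\psi_M'\|_\infty\le\mathfrak C(M+1)$.

3) For $\kappa>1$ and $p\in\mathcal P_k$, $\sup_{E_\kappa}|p|\le\mathfrak C_\kappa\,\kappa^k\|p\|$.

4) If $\nu\perp\mathcal P_{m-1}$ and $|w(z)|\ge\kappa>1$, then $|\mathcal C_\nu(z)|\le8(\kappa-1)^{-2}\kappa^{1-m}|\nu|$.

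*Proof.* For $k\ge1$, (8) gives $\Phi_k=-\omega p_{k-1}^{(1)}/\sqrt{k(k+1)}$. Parts 1) and 2) then follow from (8).

For 3), $\omega\varphi_j$ is bounded on $[0,1]$ uniformly in $j$. By (6), $|\varphi_j|\le\mathfrak C_\kappa\kappa^j$ on $\partial E_\kappa$, and hence on $E_\kappa$. Expand $p$ in the Legendre basis and apply the Cauchy–Schwarz inequality.

For 4), integrate against $\nu$ the expansion
$$\frac1{z-x}=\frac4{w-w^{-1}}\Big(1+2\sum_{j\ge1}w^{-j}T_j(x)\Big),$$
in which the terms of degree less than $m$ contribute nothing. □

### 5.2. Proof of Proposition 3.1

Put $\eta=\tilde S-S_U$ and $\eta_k=\langle\eta,\varphi_k\rangle$.

**Lemma 5.2.** *Let $h\in\mathcal H(r)$. For any $\Sigma$, $N$, $m$ as in Section 2.3, any $k,i\le N$ and any $J\ge0$,*

$$\mathbb E\eta_k^2\le\mathfrak C(N-k+1)^2\frac{v_k}n,\qquad \mathbb E\|\Pi_i\eta\|^2\le\mathfrak C(N-i+1)^2\frac{V_i}n,\tag{9}$$

$$\mathbb E\|\hat h_m-h\|^2\le\mathfrak C\Big(r_{m+1}^2+\frac{V_m}n+\mathbb E\|\Pi_m(h\eta)\|^2\Big),\tag{10}$$

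$$\|\Pi_m(h\eta)\|\le2\sum_{j=0}^Jr_j\|\Pi_{m+j}\eta\|+r_{J+1}.\tag{11}$$

*Proof.* By (B1) and Lemma 5.1, $\operatorname{Var}\hat s_k\le\mathfrak Cv_k/n$. The criterion in (2), evaluated at $S_U$, thus has expectation at most $\mathfrak Cn^{-1}\sum_{l\ge1}l^{-2}$. By the triangle inequality and the definition of $\tilde S$,
$$\mathbb E\sum_{k\le N}\frac{\eta_k^2}{(N-k+1)^2v_k}\le\frac{\mathfrak C}n .$$
This gives the first part of (9). For the second, sum over $k\le i$, using $v_k\le K\zeta^{k-i}V_i$ and $N-k+1\le(N-i+1)(i-k+1)$.

Let $h_j\in\mathcal P_j$ satisfy $\|h-h_j\|_\infty\le r_{j+1}$, with $h_{-1}=0$. Put $t=\hat h_m-h_m$ and $g_k=\mathbb E\hat g_k$. The normal equations of (3) give
$$\int t^2\tilde S=\int t(h-h_m)\tilde S-\langle t,h\eta\rangle+\sum_{k\le m}(\hat g_k-g_k)\langle t,\varphi_k\rangle .$$
Hence
$$S_0\|t\|\le r_{m+1}+\|\Pi_m(h\eta)\|+\Big(\sum_{k\le m}(\hat g_k-g_k)^2\Big)^{1/2}.$$
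Since $\sum_{k\le m}\operatorname{Var}\hat g_k\le\sum_{k\le m}V_k/n\le\mathfrak CV_m/n$, we obtain (10).

Finally, write $h=\sum_{j\le J}(h_j-h_{j-1})+(h-h_J)$. For $t\in\mathcal P_m$, the polynomial $t(h_j-h_{j-1})$ lies in $\mathcal P_{m+j}$ and has norm at most $2r_j\|t\|$. Together with $\|\eta\|\le1$, this gives (11). □

For part (a), apply (9)–(11) with $J=m$ and $N=2m$. The term $V_m/n$ is absorbed by the term $k=0$ of the maximum.

For part (b), the set $\Sigma$ is closed because $\mathcal H(r)$ is compact for the uniform norm. Let $\tilde h\in\mathcal H(r)$ be a hazard that generates $\tilde S$, and put $B(x)=\int_0^x(\tilde h-h)$. By the mean value theorem, $\eta=-\bar SB$, where $\bar S$ lies between $S_U$ and $\tilde S$. So $S_0\le\bar S\le1$ and $\|\eta\|\le\|B\|$. Also $\|B-\Pi_{m+1}B\|\le2r_{m+1}$. Therefore
$$S_0\|B\|^2\le-\langle\eta,B\rangle\le\|\Pi_{m+1}\eta\|\,\|B\|+2r_{m+1}\|B\|.$$
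By (9), $\mathbb E\|\eta\|^2\le\mathfrak C(r_{m+1}^2+V_{m+1}/n)$. We conclude from (10) and $\|\Pi_m(h\eta)\|\le r_0\|\eta\|$. □

### 5.3. Proof of Theorem 3.2

#### 5.3.1. Upper bounds

Put $\Lambda=\Lambda_n(V)$. If $r_0^2\le\Lambda$, the zero estimator suffices. Otherwise, let $m$ be the largest integer with $r_m^2>\Lambda$. Then $r_{m+1}^2\le\Lambda$, and $r_k^2V_{m+k}/n\le\Lambda$ for all $k\le m$. The case $k=0$ gives $V_m<n$, so $m\le\mathfrak C\log n$. Proposition 3.1(a) yields the upper bound in (4).

The same argument with $\Lambda^0_n(V)$, Proposition 3.1(b) and $V_{m+1}\le K(m+1)V_m$ yields the upper bound in (5).

#### 5.3.2. Reduction to matching moments

For a pair $(h,G)$, let $\mu_i=\mathbb P(U\in\cdot\,,\delta=i)$, for $i=0,1$.

**Lemma 5.3.** *Let two pairs have hazards $h^{\rm I}$ and $h^{\rm II}$, and put $\nu_i=\mu_i^{\rm II}-\mu_i^{\rm I}$. Suppose that, for $i=0,1$,*
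$$|\mu_i^{\rm I}|\ge c_0,\qquad \nu_i\perp\mathcal P_{M-1},\qquad |\nu_i|^2\le W_M/n .$$
*Then any model containing both pairs has minimax risk at least $c\|h^{\rm I}-h^{\rm II}\|^2$, where $c>0$ depends only on $c_0$.*

*Proof.* By (B2), the $\chi^2$ divergence between the two laws of $(Y,\delta)$ is at most $2/(c_0n)$. For the whole sample it is at most $e^{2/c_0}-1$. The conclusion is the two-point bound of Tsybakov (2009, Theorem 2.2). □

#### 5.3.3. Lowering the degree by multiplication

The next lemma is the main step. It shows that multiplying $\psi_{m+k}$ by a polynomial of degree $k$, with controlled coefficients, reproduces exactly the first moments of any function orthogonal to $\mathcal P_{m-1}$.

**Lemma 5.4.** *Let $m,k\ge0$ and $M=m+k$. Let $\phi\perp\mathcal P_{m-1}$ with $\int_0^1|\phi|\le1$. There is $q\in\mathcal P_k$ such that*

$$q\psi_M-\phi\perp\mathcal P_M,\qquad \|q\|_\infty\le\mathfrak C(k+1)^{13},\qquad \sup_{E_\rho}|q|\le\mathfrak C_\rho\,\rho^k\quad\text{for all }\rho>1.$$

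*Proof.* Write $p=p_M^{(2)}$. As a function of $x$, $(p(z)-p(x))/(z-x)$ has degree less than $M$. Hence

$$p(z)\,\mathcal C_{\psi_M}(z)=\int_0^1\frac{p(x)^2\omega(x)^2}{z-x}\,dx.\tag{12}$$

The right side is the Cauchy transform of a probability measure on $[0,1]$.

Let $z\notin[0,1]$, let $x_0$ be its nearest point in $[0,1]$, and write $z-x_0=de$ with $d>0$ and $|e|=1$. By convexity, $\operatorname{Re}(\bar e(z-x))\ge d$ for all $x\in[0,1]$. So $\operatorname{Re}(e/(z-x))\ge d/|z-x|^2$. It follows that (12) never vanishes off $[0,1]$, and that its modulus is at least $d/4$ on the closure of $E_2$.

Now let $|w(z)|=\kappa\in(1,2]$. For $2x-1=\cos u$, we have
$$|z-x|=\frac{|w-e^{iu}|\,|w-e^{-iu}|}{4\kappa},$$
so $d\ge(\kappa-1)^2/8$. By (6) and Lemma 5.1,
$$|p(z)|=\frac{|\psi_M(z)|}{|\omega(z)|^2}\le\mathfrak C\kappa^Md^{-4}.$$
Thus (12) gives $|\mathcal C_{\psi_M}(z)|\ge c(\kappa-1)^{10}\kappa^{-M}$.

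Consider $F=\mathcal C_\phi/\mathcal C_{\psi_M}$, which is analytic off $[0,1]$. By the last bound and Lemma 5.1, 4),
$$|F(z)|\le\mathfrak C(\kappa-1)^{-12}\kappa^k\qquad\text{when }|w(z)|=\kappa\in(1,2].$$
At infinity, $\mathcal C_{\psi_M}$ is of exact order $z^{-M-1}$, so $F=O(z^k)$. Hence $F=\sum_{-\infty<j\le k}f_jw^j$ on $|w|>1$, with real coefficients. Cauchy's estimate on the circle of radius $\kappa=1+1/(k-j+1)$ gives
$$|f_j|\le\mathfrak C(k-j+1)^{12},\qquad 0\le j\le k .$$

Set $q=f_0+2\sum_{j=1}^kf_jT_j$. The two bounds on $q$ follow from $\|T_j\|_\infty=1$ and $\sup_{E_\rho}|T_j|\le\rho^j$. Moreover $q-F=O(1/z)$.

Since $k\le M$, the argument used for (12) gives $\mathcal C_{q\psi_M}=q\,\mathcal C_{\psi_M}$. Therefore
$$\mathcal C_{q\psi_M-\phi}=(q-F)\,\mathcal C_{\psi_M}=O(z^{-M-2}),$$
which is the required orthogonality. □

#### 5.3.4. Lower bound under unknown censoring

Fix $\lambda>0$ with $e^{-8\lambda}\ge S_0$. Given $m,k\ge0$, put $M=m+k$. Let $\Delta\in\mathcal P_m$ be the orthogonal polynomial of degree $m$ for the weight $e^{-8\lambda x}$, scaled so that $\|\Delta\|=1$. Apply Lemma 5.4 to $\phi=\Delta e^{-8\lambda x}$ to obtain $q$. For $\xi,\beta>0$, define

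$$\begin{aligned}h^{\rm I}&=\lambda+\xi q+\xi\beta\Delta,&\qquad S^{\rm I}&=e^{-8\lambda x},\\ h^{\rm II}&=\lambda+\xi q,&\qquad S^{\rm II}&=e^{-8\lambda x}+\beta\psi_M.\end{aligned}\tag{13}$$

**Lemma 5.5.** *There is $\epsilon_0>0$, depending only on $\lambda$, with the following property. Suppose that*

$$\xi\le1,\qquad \xi\|q\|_\infty\le\frac\lambda4,\qquad \xi\beta\|\Delta\|_\infty\le\frac\lambda4,\qquad (M+1)\beta\le\epsilon_0\min\Big(1,\sqrt{W_M/n}\Big).\tag{14}$$

*Then each line $(h,S)$ of (13) arises from a pair satisfying (A1) and (A2), with $S_U=S$ and censoring hazard $h_C=-S'/S-h$. Any model containing both pairs has minimax risk at least $c\,\xi^2\beta^2$.*

*Proof.* Both hazards take values in $[\lambda/2,3\lambda/2]$. By Lemma 5.1, 2), for small $\epsilon_0$ both functions $S$ are positive and satisfy $|S'/S+8\lambda|\le\lambda$. They also satisfy $S(0)=1$ and $S(1)=e^{-8\lambda}\ge S_0$.

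So $5\lambda\le h_C\le11\lambda$. Give $C$ the hazard $h_C$ on $[0,1)$, and put its remaining mass at 1. Then $S_U=S$. The measure $\mu_1$ has density $hS$. The measure $\mu_0$ has density $-S'-hS$ and an atom of mass $e^{-8\lambda}$ at 1. Both have total mass bounded below in terms of $\lambda$.

The atoms cancel in the difference, and
$$\nu_1=\beta\lambda\psi_M+\beta\xi(q\psi_M-\phi),\qquad \nu_0=-\beta\psi_M'-\nu_1 .$$
By Lemmas 5.1 and 5.4, both are orthogonal to $\mathcal P_{M-1}$. By (14), $|\nu_i|\le\mathfrak C(M+1)\beta$, which is at most $\sqrt{W_M/n}$ for small $\epsilon_0$. Since $\|h^{\rm I}-h^{\rm II}\|=\xi\beta$, Lemma 5.3 applies. □

We now prove the lower bound in (4). Let $m_n$ be the first index with $W_{m_n}\ge n\max(1,r_0^2)$. By (B), $m_n\le\mathfrak C\log n$. In both $\Lambda_n(W)$ and $\Lambda_n^0(W)$, the term with $m=m_n$ (and $k=0$) equals $r_{m_n}^2$, which dominates all terms with larger $m$. Both suprema are therefore attained with $m\le m_n$.

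Take $k\le m\le m_n$ attaining $\Lambda_n(W)$, and take $\lambda\le r_0/3$. For a small constant $\epsilon$, define $\beta$ and $\xi$ by
$$\beta=\frac{\epsilon_0}{M+1}\min\Big(1,\sqrt{W_M/n}\Big),\qquad \xi\beta=\frac{\epsilon}{(M+1)^{14}}\min\Big(r_m,\ r_k\sqrt{W_M/n}\Big).$$
Since $r_m\le r_k$, we have $\xi\le(\epsilon/\epsilon_0)(M+1)^{-13}r_k$. By Lemma 5.4 and (6), for small $\epsilon$,
$$\xi\le1,\qquad \xi\|q\|_\infty\le\frac{\lambda r_k}{4r_0},\qquad \xi\beta\|\Delta\|_\infty\le\frac{\lambda r_m}{4r_0}.$$
So (14) holds.

Both hazards belong to $\mathcal H(r)$. Indeed, they are bounded by $r_0$. For $j\ge1$, approximate them in $\mathcal P_{j-1}$ by dropping $\xi q$ if $k\ge j$ and dropping $\xi\beta\Delta$ if $m\ge j$. The error is at most $r_j$.

Lemma 5.5 now gives $\mathcal R_n(\mathcal H(r))\ge c(M+1)^{-28}\Lambda_n(W)$, and $M\le2m_n$.

#### 5.3.5. Lower bound under known censoring

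Take $C\equiv1$ and $\lambda$ as above. Suppose that

$$\xi\|p\|_\infty\le\lambda/2\ \text{ for all }p\in\mathcal P_m\text{ with }\|p\|=1,\qquad \xi\le\epsilon\sqrt{W_m/n}.\tag{15}$$

Let $f_p$ be the lifetime density on $[0,1]$ for the hazard $\lambda+\xi p$. The map
$$p\longmapsto\Big(\int_0^1x^j(f_p-f_{-p})\,dx\Big)_{0\le j<m}$$
is odd and continuous from the unit sphere of $\mathcal P_m$ to $\mathbb R^m$. Since $\dim\mathcal P_m=m+1$, it has a zero $p$ by the Borsuk–Ulam theorem.

For the hazards $\lambda\pm\xi p$, we then have $\nu_1=f_p-f_{-p}\perp\mathcal P_{m-1}$. The measure $\nu_0$ is an atom at 1 of mass $-\int_0^1\nu_1$, which vanishes if $m\ge1$. Also $|\nu_i|\le\mathfrak C\xi$, and the masses $|\mu_i|$ are bounded below. For small $\epsilon$, Lemma 5.3 shows that any model containing these two pairs has minimax risk at least $c\xi^2$.

Take $m\le m_n$ attaining $\Lambda^0_n(W)$, and $\xi=\epsilon(m+1)^{-1}\min(r_m,\sqrt{W_m/n})$. By (6), for small $\epsilon$, (15) holds and both hazards lie in $\mathcal H(r)$. This proves the lower bound in (5). □

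### 5.4. Proofs of Lemma 4.1 and Corollary 4.2

*Proof of Lemma 4.1.* Let $H_j$ be the monic Hermite polynomials, which are orthogonal for $\mathcal N(0,1)$ with squared norms $j!$. Put $Dp(y)=\mathbb Ep(y+i\sigma Z)$, with $Z\sim\mathcal N(0,1)$. Then
$$Dp(x+\varepsilon)=\sum_{j\le k}\frac{p^{(j)}(x)\,\sigma^j}{j!}H_j(\varepsilon/\sigma).$$
Its mean is $p(x)$ and its second moment is $\sum_jp^{(j)}(x)^2\sigma^{2j}/j!$. The unit discs centred on $[0,1]$ lie in $E_6$. Cauchy's estimate and Lemma 5.1, 3) give $|p^{(j)}(x)|\le\mathfrak Cj!\,6^k\|p\|$. This proves (B1).

For (B2), let $\bar x$ be the mean of $\mu/|\mu|$. Jensen's inequality gives
$$Q\mu(y)\ge|\mu|\,e^{-1/(2\sigma^2)}f_\varepsilon(y-\bar x).$$
The generating function of the $H_j$ gives
$$Q\nu(y)=f_\varepsilon(y-\bar x)\sum_{j\ge k}\frac{H_j((y-\bar x)/\sigma)}{\sigma^jj!}\int(x-\bar x)^jd\nu(x).$$
Hence
$$\int\frac{(Q\nu)^2}{Q\mu}\le\frac{e^{1/(2\sigma^2)}|\nu|^2}{|\mu|}\sum_{j\ge k}\frac{\sigma^{-2j}}{j!}\le\frac{e^{3/(2\sigma^2)}\sigma^{-2k}}{k!}\,\frac{|\nu|^2}{|\mu|}.$$
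A large enough $K$ serves for both parts. □

*Proof of Corollary 4.2.* Uniformly in $j\le4d_n$, each of $V_j$, $W_j$ and $j!$ equals $n^{j/d_n+o(1)}$. As in Section 5.3.4, the suprema in Theorem 3.2 can be restricted to $m\le2d_n$.

(a) Fix $\epsilon\in(0,1)$. The terms of $\Lambda_n(V)$ with $m+k\le(1-\epsilon)d_n$ are at most $n^{-\epsilon+o(1)}$, which is negligible. All other terms have $m\ge(1-\epsilon)d_n/2$ and are at most $r_m^2$. Conversely, for $k=m=\lceil(1+\epsilon)d_n/2\rceil$ and large $n$, the term of $\Lambda_n(W)$ equals $r_m^2$. Since $\log\log n=o(d_n^s)$, (4) gives the claim for $\mathcal R_n$ as $\epsilon\to0$. For $\mathcal R_n^0$, argue in the same way with $m$ in place of $m+k$.

(b) By (7), $\mathcal A(\rho,L)\subset\mathcal H(r)$ for $r_k=\mathfrak C\rho^{-k}$. Conversely, let $\rho'>\rho$ and $r_k=c\rho'^{-k}$ with $c$ small. Applying (6) to each term of $h=\sum_j(h_j-h_{j-1})$ shows that $\mathcal H(r)\subset\mathcal A(\rho,L)$. Use (a) with $s=1$, and let $\rho'\downarrow\rho$.

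(c) Write $m=xd_n$ and $k=yd_n$. Both $\Lambda_n(V)$ and $\Lambda_n(W)$ equal $n^{-\gamma+o(1)}$, where
$$\gamma=\min_{0\le y\le x\le 2}\max\{2ax,\ 1-x-(1-2a)y\}.$$
If $a\ge1/2$, the minimum is attained at $y=0$ and $x=1/(2a+1)$, so $\gamma=2a/(2a+1)$. If $a\le1/2$, it is attained at $y=x=1/2$, so $\gamma=a$. For $\Lambda_n^0$, only $y=0$ is allowed. □

### 5.5. Proof of Lemma 4.3

Write $\Gamma=\Gamma_0\circ v$. Here $v(z)=\tanh(\pi(z-1/2)/(4b))$ maps the strip onto the unit disc, and $\Gamma_0$ maps the disc onto $E_R$. Since $\partial E_R$ is an analytic Jordan curve, $\Gamma_0$ extends univalently to a larger disc. Hence there is $b'\in(b,2b)$ such that $\Gamma$ is analytic, injective and bounded on $\{|\operatorname{Im}z|\le b'\}$, with

$$|\Gamma'(z)|\le\mathfrak Ce^{-\pi|\operatorname{Re}z|/(2b)}\ \text{ there},\qquad \Gamma(z)\notin E_R\ \text{ for }b\le|\operatorname{Im}z|\le b'.\tag{16}$$

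*Verification of (B1).* For $p\in\mathcal P_k$, put $P=p\circ\Gamma$ and
$$Dp(y)=P(y+ib)+P(y-ib)-(f_\varepsilon\star P)(y).$$
This function is real. By Lemma 5.1, 3), $|Dp|\le3\sup_{E_R}|p|\le\mathfrak CR^k\|p\|$.

By (16), $P'$ decays exponentially in the strip, so contours can be shifted in its Fourier transform. The Fourier transform of $(f_\varepsilon\star Dp)'$ is therefore that of $P'$ multiplied by
$$e^{-b|u|}\big(e^{bu}+e^{-bu}-e^{-b|u|}\big)=1 .$$
Both $f_\varepsilon\star Dp$ and $P$ tend to $p(\Gamma_0(1))$ at $+\infty$. Hence $f_\varepsilon\star Dp=P$, which is the required unbiasedness.

*Verification of (B2).* Fix $y\in\mathbb R$ and $x\in[0,1]$. In the strip $|\operatorname{Im}z|\le b'$, the function
$$z\longmapsto\frac{f_\varepsilon(y-z)\,\Gamma'(z)}{\Gamma(z)-x}$$
has three simple poles. The residue at $\Gamma^{-1}(x)$ is $Q(x,y)$. The other two poles are $y\pm ib$, where $f_\varepsilon(y-z)$ has residues of modulus $1/(2\pi)$. Apply the residue theorem and integrate against $\nu$. By (16),
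$$|Q\nu(y)|\le\frac1{2\pi}\sup_{z\notin E_R}|\mathcal C_\nu(z)|\sum_\pm\Big(|\Gamma'(y\pm ib)|+\int_{\mathbb R}|f_\varepsilon(y-s\mp ib')|\,|\Gamma'(s\pm ib')|\,ds\Big).$$
We have $|f_\varepsilon(y-s\mp ib')|\le\mathfrak C/(1+(y-s)^2)$. So (16) and Lemma 5.1, 4) give
$$|Q\nu(y)|\le\frac{\mathfrak CR^{-k}|\nu|}{1+y^2}.$$
Since $Q\mu(y)\ge c|\mu|/(1+y^2)$, (B2) follows. □

### 5.6. Proof of Theorem 4.4

The hazard $\bar h$ of $\Gamma(X)$ satisfies $h=(\bar h\circ\Gamma)\Gamma'$, and likewise for $C$. On each level domain, $|\Gamma'|$ is bounded above and below. The change of time thus alters the loss and the radius $L$ only by constant factors. Since the claimed orders do not depend on $L$, we may work on the new time scale, with the classes $\mathcal A(\rho,L)$ and $\mathcal A(\tau,L)$. By (7), the upper bounds of Section 5.2 apply with $r_k=\mathfrak C\rho^{-k}$.

When censoring is unknown, let $\Sigma$ be the closure of the set of functions $S_U$ in the model. If $\tau\le\rho$, every $S\in\Sigma$ satisfies

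$$|\langle S,\varphi_k\rangle|\le\mathfrak C\,\frac{\tau^{-k}}{k+1}.\tag{17}$$

For $\tau=1$, this follows from $\langle S_U,\varphi_k\rangle=\mathbb E\Phi_k(U)$, and it holds on all of $\Sigma_0$. For $\tau>1$, the function $S_U=\exp(-\int_0^x(h+h_C))$ has a uniformly bounded analytic derivative on $E_\tau$. For $k\ge1$, write $\langle S_U,\varphi_k\rangle=-\langle S_U',\Phi_k\rangle$, and use (7) and Lemma 5.1, 1).

#### 5.6.1. Known censoring, and the case $\tau\ge\rho$

Let $m=\lceil\log n/(2\log(R\rho))\rceil$. Then
$$R^{2m}/n\asymp\rho^{-2m}\asymp n^{-\theta/(1+\theta)}.$$

Proposition 3.1(b) gives the upper bound for known censoring. If $\tau\ge\rho$, then (17) holds with $\rho$ in place of $\tau$. With $N=m$, (9) gives $\mathbb E\|\eta\|^2\le\mathfrak C(R^{2m}/n+\rho^{-2m})$, and (10) yields the same upper bound.

For the lower bound, use Section 5.3.5 with $\lambda\le L/11$ and $\xi=\epsilon\rho^{-m}$. By Lemma 5.1, 3), for small $\epsilon$, (15) holds and both hazards belong to $\mathcal A(\rho,L)$. The law $C\equiv1$ belongs to every $\mathcal G_\tau$, so this covers both cases.

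#### 5.6.2. Upper bound for $\tau<\rho$

Let $N=\lceil\log n/(2\log(R\tau))\rceil$, so that $R^{2N}/n\asymp\tau^{-2N}$, and put $\beta_N=\tau^{-N}/N$.

For $k\le N$, (9) and the inequality $N\le(k+1)(N-k+1)$ give
$$\mathbb E\eta_k^2\le\mathfrak C(N-k+1)^4R^{2(k-N)}\beta_N^2 .$$
For $k>N$, (17) gives $|\eta_k|\le\mathfrak C\beta_N$. Hence, for all $i\ge0$,
$$\big(\mathbb E\|\Pi_i\eta\|^2\big)^{1/2}\le\mathfrak C\beta_Na_{i-N},\qquad a_l=\begin{cases}(1-l)^2R^l,&l\le0,\\ \sqrt{l+1},&l>0.\end{cases}$$

Because $1<\rho<R$, the series $\sum_{l\in\mathbb Z}\rho^{-l}a_l$ converges. Let $J\to\infty$ in (11) and use Minkowski's inequality. This gives $(\mathbb E\|\Pi_m(h\eta)\|^2)^{1/2}\le\mathfrak C\rho^{m-N}\beta_N$. By (10), for every $m$,

$$\mathbb E\|\hat h_m-h\|^2\le\mathfrak C\Big(\rho^{-2m}+R^{2(m-N)}N^2\beta_N^2+\rho^{2(m-N)}\beta_N^2\Big).\tag{18}$$

Choose $m=\lceil\log(\rho^N/\beta_N)/(2\log\rho)\rceil$. Then

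$$\rho^{-2m}\asymp\rho^{2(m-N)}\beta_N^2\asymp\frac{(\rho\tau)^{-N}}N\asymp\frac1{\log n}\,n^{-\frac{\theta+\vartheta}{2(1+\vartheta)}}.\tag{19}$$

Moreover $m/N\to\log(\rho\tau)/(2\log\rho)<1$. The middle term of (18) is the last term multiplied by $N^2(\rho/R)^{2(N-m)}$, which tends to 0. This proves the upper bound.

#### 5.6.3. Lower bound for $\tau<\rho$

Keep the same $N$ and $m$, with $n$ large enough that $m\le N$. In (13), take $\lambda\le L/11$ and
$$M=N,\qquad k=N-m,\qquad \xi=\epsilon\rho^{-k},\qquad \beta=\epsilon\beta_N .$$
By (19), $\xi\beta\asymp\epsilon^2\rho^{-m}$.

For small $\epsilon$, Lemma 5.4 and Lemma 5.1, 3) show that $|\xi q|$ and $|\xi\beta\Delta|$ are at most $\lambda/4$ on $E_\rho$. Both hazards therefore lie in $\mathcal A(\rho,L)$. Also $(M+1)\beta\le2\epsilon\tau^{-N}$ and $W_M/n\ge K^{-1}\tau^{-2N}$, so (14) holds for small $\epsilon$.

It remains to check the censoring class when $\tau>1$. By (6) and Lemma 5.1, 2),
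$$\sup_{E_\tau}\ \beta\big(|\psi_N|+|\psi_N'|\big)\le\mathfrak C\beta(N+1)\tau^N\le\mathfrak C\epsilon .$$
For small $\epsilon$, both functions $S$ in (13) have no zero in $E_\tau$ and satisfy $|S'/S+8\lambda|\le\lambda$ there. So $h_C=-S'/S-h$ is analytic on $E_\tau$ and bounded by $11\lambda\le L$.

Lemma 5.5 gives a minimax risk of at least $c\,\xi^2\beta^2$, which has the order (19). □

## References

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. Henri Poincaré Probab. Stat.*, 44:393–421.

Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.*, 52:24–39 and 237–249.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041.

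Comte, F., Gaïffas, S., and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.*, 47:1171–1196.

Comte, F., Mabon, G., and Samson, A. (2016). Spline regression for hazard rate estimation when data are censored and measured with error. Preprint hal-01300739.

Comte, F., Samson, A., and Stirnemann, J. J. (2018). Hazard estimation with censoring and measurement error: application to length of pregnancy. *TEST*, 27:338–359.

Comte, F. and Taupin, M.-L. (2007). Adaptive estimation in a nonparametric regression model with errors-in-variables. *Statist. Sinica*, 17:1065–1090.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.*, 63:469–478.

DeVore, R. and Lorentz, G. (1993). *Constructive Approximation.* Springer.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272.

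Hale, N. and Trefethen, L. N. (2008). New quadrature formulas from conformal maps. *SIAM J. Numer. Anal.*, 46:930–948.

Huber, C. and MacGibbon, B. (2004). Lower bounds for estimating a hazard. In *Handbook of Statistics*, 23:209–226. Elsevier.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.*, 16:63–76.

Nevai, P., Erdélyi, T., and Magnus, A. P. (1994). Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials. *SIAM J. Math. Anal.*, 25:602–614.

Nikishin, E. M. and Sorokin, V. N. (1991). *Rational Approximations and Orthogonality.* American Mathematical Society.

Plancade, S. (2011). Model selection for hazard rate estimation in presence of censoring. *Metrika*, 74:313–347.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16:285–319.

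Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Ann. Statist.*, 29:66–93.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48:1981–2007.
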